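# Pivot selection for the reduced row echelon form and the Marchenko–Pastur limit of efficient column selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given unit vectors $w_1,\dots,w_N\in\mathbb R^D$, we consider the choice of $k\ge D$ of them that form a well conditioned matrix. For $k=D$ this is the choice of pivots for the reduced row echelon form, which Aldroubi and Sekmen proposed to make nearly optimally without exhaustive search. We study how well the choice can be made in polynomial time, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For $k=\beta D$, we prove that it is hard to distinguish data containing a nearly tight frame of $k$ vectors from data in which no $k$ vectors do appreciably better than random ones. This gives the exact approximation thresholds of E-, A- and D-optimal design with repetitions, including the threshold $e^{-D/2}$ for the largest subdeterminant. For $k=D$, we prove that the best smallest singular value cannot be approximated within a factor $D^{1/2-\varepsilon}$.

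*Keywords:* Subspace segmentation; Pivot selection; Optimal design; Hardness of approximation

## 1. Introduction

When generic data is drawn from a union of independent subspaces, its clusters can be read from the zero pattern of the reduced row echelon form of the data matrix $\mathbf W$. This was observed for motion data by Gear [2] and proved in general by Aldroubi and Sekmen [1]. With noise, the choice of pivots matters. The error estimate [1, Eq. (8)] is governed by $\sigma_{\min}(A)$, where $A$ consists of the $D$ pivot columns. Aldroubi and Sekmen bound the best value of $\sigma_{\min}(A)$ in terms of principal angles, and they set the goal of approaching this bound without exhaustive search [1, Remark 3.12].

The same task occurs in rank-revealing and skeleton factorizations [3,4] and, with $k\ge D$ columns, in the design of experiments [5]. One usually maximizes one of three functions of the eigenvalues of $AA^T$:

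1. their minimum $\Phi_{\min}(A)=\sigma_{\min}^2(A)$ (E-optimality),
2. their harmonic mean $\Phi_{\rm har}(A)=D/\operatorname{tr}(AA^T)^{-1}$ (A-optimality),
3. their geometric mean $\Phi_{\rm geo}(A)=\det(AA^T)^{1/D}$ (D-optimality, or maximum volume).

Approximation algorithms have been obtained by randomized rounding [6–8], barrier and regret methods [9,10], and interlacing polynomials [11]. On the negative side, exact optimization is NP-hard [12], and some constant factor is hard for $\Phi_{\rm geo}$ [13–15] and for $\Phi_{\rm har}$ [8]. Integrality gaps of the convex relaxations are also known [8], but they do not limit other algorithms. To our knowledge, no matching hardness result was known for any of the three criteria, and no polynomial factor hardness was known for $\sigma_{\min}$.

### 1.1. Paper contributions

- For $k=\beta D$, we show that the Marchenko–Pastur law, which describes $k$ independent random unit vectors, is the limit of what can be found efficiently. This is Theorem 3.1.
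- We deduce that the best approximation ratios achievable in polynomial time for the three criteria are exactly
$$\rho_{\min}=\Big(1-\frac1{\sqrt\beta}\Big)^2,\qquad \rho_{\rm har}=1-\frac1\beta,\qquad \rho_{\rm geo}=\frac1e\Big(\frac{\beta}{\beta-1}\Big)^{\beta-1},\tag{1}$$
where $\rho_{\rm geo}=1/e$ for $\beta=1$. This is Corollary 3.2. The algorithms are known, and the matching hardness is new.
- For $k=D+m$, we prove a hardness factor $D^{1-\varepsilon}/(m+\sqrt D)$ for $\sigma_{\min}$ (Theorem 4.1). It is optimal up to $D^{\varepsilon}$ when $m\ge\sqrt D$. A gap remains for smaller $m$ (Remark 4.3).
- We conclude that the goal of [1, Remark 3.12] cannot be met in the worst case, even for two orthogonal subspaces (Corollary 4.2).

The reduction in Section 3 starts from Feige's set system for maximum coverage [16], whose connection with the Poisson law is developed in [17,18]. We replace each set by a random tight frame and analyze the result with resolvent identities of the type used by Pastur and Vasilchuk [19]. The main difficulty is that a selection may take an arbitrary part of each frame. Propositions 3.6 and 3.7 show that such partial choices do not beat the Marchenko–Pastur law.

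## 2. Column selection formulation of the pivoting problem

A *selection* of size $k$ from $\mathbf W$ is a $D\times k$ matrix $A$ whose columns are columns of $\mathbf W$. Repetitions are allowed, as is customary in experimental design. The three criteria are zero when $A$ has rank less than $D$.

**Problem 1.** Given a rational $D\times N$ matrix $\mathbf W$, an integer $k\ge D$ and a criterion $\Phi$, find a selection $A$ of size $k$ that maximizes $\Phi(A)$.

An algorithm has *ratio* $\rho$ if, with probability at least $2/3$, it returns a selection whose value is at least $\rho$ times the maximum. The following guarantees are known; see [11] for the first, [8] for the second, and [6,7] for the third.

**Theorem 2.1.** *Up to a factor arbitrarily close to $1$, the following ratios are achievable in polynomial time for $\Phi_{\min}$, $\Phi_{\rm har}$ and $\Phi_{\rm geo}$, respectively:*
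$$\Big(1-\sqrt{\tfrac{D-1}{k}}\Big)^2,\qquad \frac{k-D+1}{k},\qquad \prod_{i=0}^{D-1}\Big(1-\frac ik\Big)^{1/D}.$$

For $k=\beta D$, these numbers are at least the corresponding numbers in (1).

**Definition 2.2.** Two properties (Y) and (N) are *hard to distinguish* if there is a randomized polynomial-time map from the instances of an NP-hard problem to rational matrices with unit columns, such that with probability at least $0.99$ the output satisfies (Y) for a yes-instance and (N) for a no-instance.

Both of our reductions use one construction. We write $[h]=\{1,\dots,h\}$.

---

**Algorithm 1** Data matrix of a set system.

**Require:** A finite set $\Omega$, an indexed family $\mathscr F$ of $r$-element subsets of $\Omega$, a rational $\beta\ge1$, and an integer $b$ with $\beta b\in\mathbb N$.

1. Set $D=b|\Omega|$ and $n=\beta rb$. Write $\mathbb R^D=\bigoplus_{j\in\Omega}\mathbb R^b$, and let $P_j$ be the projection onto the $j$th summand.
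2. For $F\in\mathscr F$, fix a $D\times n$ matrix $J_F$ with $J_FJ_F^T=\beta\sum_{j\in F}P_j$.
3. Draw independent Haar matrices $O_F\in SO(n)$, and set $W_F=J_FO_F$.
4. Return $\mathbf W=[W_F]_{F\in\mathscr F}$.

---

If a subfamily partitions $\Omega$, then its blocks consist of $\beta D$ distinct columns, and they form a selection with
$$AA^T=\beta I.\tag{2}$$

Throughout, $\nu$ is an upper bound for $|\Omega|$ and $|\mathscr F|$ that exceeds a sufficiently large constant. The integer $b\ge\nu^{10}$ is polynomial in $\nu$, and $o(1)$ refers to $\nu\to\infty$.

**Remark 2.3.** By concentration on the sphere, all columns of $\mathbf W$ have norm $1+O(b^{-1/3})$ with probability $1-o(1)$. The actual output of a reduction consists of rational unit vectors within $D^{-3}$ of the normalized columns. These can be produced in polynomial time by orthogonalizing Gaussian matrices in finite precision and using rational stereographic coordinates. For every selection of size $O(D)$, this changes each singular value $\sigma$ to $(1+o(1))\sigma+O(D^{-2})$. It is therefore enough to analyze the matrix of Algorithm 1.

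## 3. Selection of a proportional number of columns

### 3.1. The Marchenko–Pastur threshold

Let $\mu_\beta$ be the Marchenko–Pastur law with mean $\beta\ge1$. It is the limiting spectral distribution of $AA^T$ when $A$ consists of $\beta D$ independent uniform unit vectors. We use the following standard facts [20]. The left edge of its support is $(\sqrt\beta-1)^2$, and its harmonic and geometric means are $\beta\rho_{\rm har}$ and $\beta\rho_{\rm geo}$. If
$$\psi_z(g)=1+z+zg+\frac1g,\qquad g_\beta(t)=\int\frac{d\mu_\beta(x)}{x+t},$$
then $\psi_{-t}(g_\beta(t))=\beta$ for $t>0$.

**Theorem 3.1.** *Let $\beta\ge1$ be rational and let $0<\varepsilon<1$. The following properties of a $D\times N$ matrix, with $k=\beta D$, are hard to distinguish.*

(Y) *There is a selection $A$ of $k$ distinct columns with $\|AA^T-\beta I\|\le\varepsilon$.*

(N) *Every selection $A$ of size $k$ satisfies*
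$$\sigma^2_{\min}(A)\le(\sqrt\beta-1)^2+\varepsilon,\qquad \frac1D\operatorname{tr}(AA^T+t)^{-1}\ge g_\beta(t)-\varepsilon\quad\text{for all }t\ge\varepsilon.$$

**Corollary 3.2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix a rational $\beta\ge1$. For each criterion, no polynomial-time algorithm for Problem 1 with $k=\beta D$ has a constant ratio larger than the one in (1). This also holds if repetitions are forbidden. In particular, for no $\varepsilon>0$ can the largest absolute value of a $D\times D$ subdeterminant be approximated with ratio $(e^{-1/2}+\varepsilon)^D$.*

**Proof.** Under (Y), each maximum is at least $\beta-\varepsilon$. We show that under (N) it is at most $\beta\rho$ plus a quantity that tends to zero with $\varepsilon$, where $\rho$ is the ratio in (1).

For $\Phi_{\min}$ this is the first inequality in (N). For $\Phi_{\rm har}$, use $1/\Phi_{\rm har}(A)\ge g_\beta(\varepsilon)-\varepsilon$ and monotone convergence. For $\Phi_{\rm geo}$, put $H=AA^T$ and $T=\varepsilon^{-1/2}$. Since $\operatorname{tr}H=\beta D$,
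$$\begin{aligned}\log\Phi_{\rm geo}(A)&\le\frac1D\log\det(H+T)-\int_\varepsilon^T\frac1D\operatorname{tr}(H+t)^{-1}dt\\&\le\log(\beta+T)-\int_\varepsilon^Tg_\beta(t)\,dt+\varepsilon T\\&\le\int\log(x+\varepsilon)\,d\mu_\beta(x)+(\beta+1)\sqrt\varepsilon .\end{aligned}$$
The last expression tends to $\log(\beta\rho_{\rm geo})$. For small $\varepsilon$, an algorithm with a better ratio would therefore distinguish (Y) from (N). □

### 3.2. The set system

A *label cover instance* consists of a bipartite graph with vertex classes $U$ and $V$, regular on each side, and a map $\pi_{uv}:[q]\to[q']$ for each edge. A labeling assigns $\alpha_u\in[q]$ to each $u\in U$ and $c_v\in[q']$ to each $v\in V$. It satisfies the edge $uv$ if $\pi_{uv}(\alpha_u)=c_v$. The *value* of the instance is the largest fraction of edges satisfied by a labeling.

**Theorem 3.3** ([21,22]; see [16] for regularity)**.** *For every $\gamma>0$ there are $q,q'$ such that it is NP-hard to distinguish instances of value $1$ from instances of value at most $\gamma$.*

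Fix an integer $h\ge2$. A *test* is a tuple $e=(v;u_1,\dots,u_h)$, where $v\in V$ and the $u_i$ are neighbors of $v$, not necessarily distinct. Following [16], let $\Omega$ consist of all pairs $(e,x)$ with $e$ a test and $x\in[h]^{q'}$. For $u\in U$ and $\alpha\in[q]$, let
$$F_{u,\alpha}=\{(e,x):\ \text{there is }i\text{ with }u_i=u\text{ and }x_{\pi_{uv}(\alpha)}=i\}.$$
By regularity, all these sets have size $r=|\Omega|/|U|$. They form the family $\mathscr F$.

**Lemma 3.4.**

1. *If the value is $1$, then a subfamily of $\mathscr F$ partitions $\Omega$.*
2. *Suppose that the value is at most $\gamma$, and let $L_u\subset[q]$ have at most $\ell$ elements for each $u$. Then the sets $\pi_{u_iv}(L_{u_i})$, $i\in[h]$, are pairwise disjoint for all but a fraction $h^2\ell^2\gamma$ of the tests.*

**Proof.** For a labeling that satisfies all edges, $(e,x)$ belongs to $F_{u,\alpha_u}$ exactly when $u=u_i$ with $i=x_{c_v}$. This proves part 1.

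For part 2, give each $u$ a random label from $L_u$. Independently, for each $v$ choose a random neighbor $u'$ and a random $\alpha'\in L_{u'}$, and put $c_v=\pi_{u'v}(\alpha')$. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least $\ell^{-2}$ times the probability that the sets at positions $1$ and $2$ of a random test intersect. That probability is thus at most $\ell^2\gamma$. Now sum over pairs of positions. □

The next lemma is the inequality behind the threshold. We use Chebyshev's association inequality: two decreasing functions of one random variable have nonnegative covariance.

**Lemma 3.5.** *Let $x$ be uniform in $[h]^{q'}$, let $\xi_{c,i}\ge0$, and put $Y=\sum_c\xi_{c,x_c}$ and $X=Y-z$. Assume that $X>0$ and $Y\le\Lambda X$ for every $x$. Choose $i_c\in[h]$ for each $c$, and put $Q^*=\sum_c\xi_{c,i_c}^2\mathbf 1_{\{x_c=i_c\}}$. Then*
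$$\mathbb E\Big[X-\frac{Q^*}{X}\Big]\ge\frac1{\mathbb E[1/X]}-\frac{2\Lambda}{h}\,\mathbb EY.$$

**Proof.** Let $g=\mathbb E[1/X]$. Fix $c$, and write $\xi=\xi_{c,x_c}$, $\xi_*=\xi_{c,i_c}$ and $Z=X-\xi$. Then $Z$ is independent of $x_c$. On the values of $\xi$, define the decreasing function $\phi(t)=\mathbb E[1/(Z+t)]$, so that $\mathbb E\phi(\xi)=g$. By the association inequality,
$$(t-t')\big(\phi(t')-\phi(t)\big)=(t-t')^2\,\mathbb E\frac1{(Z+t)(Z+t')}\ge(t-t')^2\phi(t)\phi(t').$$
It follows that
$$\begin{aligned}-\operatorname{Cov}(\xi,1/X)&\ge\frac1{2h^2}\sum_{i,i'}(\xi_{c,i}-\xi_{c,i'})^2\phi(\xi_{c,i})\phi(\xi_{c,i'})\\&\ge\frac{\phi(\xi_*)}h\,\mathbb E\big[(\xi_*-\xi)_+^2\,\phi(\xi)\big]\\&\ge\frac{g\,\phi(\xi_*)}h\big(\xi_*^2-2\xi_*\mathbb E\xi\big).\end{aligned}$$
In the second line we kept only pairs containing $i_c$. In the third we used the association inequality again, together with $(\xi_*-\xi)_+^2\ge\xi_*^2-2\xi_*\xi$.

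Now $\xi_*\phi(\xi_*)=\mathbb E[\xi/X\mid x_c=i_c]\le\Lambda$, and $\xi_*^2\phi(\xi_*)/h$ is the contribution of $c$ to $\mathbb E[Q^*/X]$. Summing over $c$ gives
$$g\,\mathbb EX-1=-\operatorname{Cov}(X,1/X)\ge g\Big(\mathbb E\frac{Q^*}X-\frac{2\Lambda}h\mathbb EY\Big).$$
Divide by $g$. □

For weights $y_F\ge0$, define two functions on $\Omega$ by
$$Y_j=\sum_{F\ni j}y_F,\qquad Q_j=\sum_{F\ni j}y_F^2.\tag{3}$$
Angle brackets denote the average over $\Omega$.

**Proposition 3.6.** *Fix $z\in\mathbb R$ and $\delta,B,\varepsilon>0$. Let $h$ be sufficiently large, and let $\gamma$ be sufficiently small given $h$. If the instance has value at most $\gamma$, then all weights with $Y-z\ge\delta$ and $\langle Y\rangle\le B$ satisfy*
$$\Big\langle Y+\frac{Y-Q}{Y-z}\Big\rangle\ge\psi_z(g)-\varepsilon,\qquad\text{where }g=\Big\langle\frac1{Y-z}\Big\rangle .$$

**Proof.** Put $X=Y-z$ and $\Lambda=1+|z|/\delta$, so that $Y\le\Lambda X$. The left side equals $1+z+zg+\langle X-Q/X\rangle$. We must therefore show that $\langle X-Q/X\rangle\ge1/g-\varepsilon$.

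Let $\theta,R>0$, and write $y_{u,\alpha}$ for the weight of $F_{u,\alpha}$. Call $u$ *overloaded* if $\sum_\alpha y_{u,\alpha}>R$. Since $\langle Y\rangle=|U|^{-1}\sum_{u,\alpha}y_{u,\alpha}$, at most a fraction $B/R$ of $U$ is overloaded. Let $L_u$ be empty for these vertices, and let $L_u=\{\alpha:y_{u,\alpha}>\theta\}$ for the others. Call a test *good* if it contains no overloaded vertex and its sets $\pi_{u_iv}(L_{u_i})$ are pairwise disjoint. By Lemma 3.4, the fraction $p$ of tests that are not good satisfies
$$p\le hB/R+h^2(R/\theta)^2\gamma.\tag{4}$$

For a test $e$, let $\mathbb E_e$ denote the average over $x$, and put $g_e=\mathbb E_e[1/X]$. On this test,
$$Y=\sum_c\xi_{c,x_c},\qquad\text{where }\ \xi_{c,i}=\sum_{\alpha:\ \pi_{u_iv}(\alpha)=c}y_{u_i,\alpha}.$$
If $e$ is good, then for each $c$ there is at most one position $i$ at which the last sum contains a term larger than $\theta$. Call it $i_c$, choosing it arbitrarily if there is none. Then $Q\le\theta Y+Q^*$, and Lemma 3.5 gives
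$$\mathbb E_e[X-Q/X]\ge1/g_e-\theta\Lambda-(2\Lambda/h)\,\mathbb E_eY.$$
On the other tests we use $Q\le Y^2$, which gives
$$X-Q/X\ge-z(1+Y/X)\ge-|z|(1+\Lambda).$$

By the Cauchy–Schwarz inequality, the average over all tests of $\mathbf 1_{\{e\text{ good}\}}/g_e$ is at least $(1-p)^2/g$. Also, $1/g\le\langle X\rangle\le B+|z|$. Hence
$$\langle X-Q/X\rangle\ge\frac1g-\theta\Lambda-\frac{2\Lambda B}h-p\big(2B+|z|(3+\Lambda)\big).$$
Take $\theta=\varepsilon/(3\Lambda)$ and $h\ge6\Lambda B/\varepsilon$. By (4), choosing first $R$ large and then $\gamma$ small makes the last term at most $\varepsilon/3$ in absolute value. □

### 3.3. The spectrum of a selection

We now show that every selection gives rise to weights of the kind just considered. This holds for any set system.

**Proposition 3.7.** *There is an absolute constant $C_0$ with the following property. Fix $\beta\ge1$, $z\in\mathbb R$ and $\delta>0$, and run Algorithm 1 with $b\ge\nu^{C_0}$. With probability $1-o(1)$, for every selection $A$ of size $k=\beta D$ with $\sigma^2_{\min}(A)\ge z+\delta$, there are weights $y_F\ge0$ whose functions (3) satisfy*
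$$Y-z\ge\delta/2,\qquad\langle Y\rangle\le\beta^2+1,$$
$$\Big\langle\frac1{Y-z}\Big\rangle=\frac1D\operatorname{tr}(AA^T-z)^{-1}+o(1),\qquad\Big\langle Y+\frac{Y-Q}{Y-z}\Big\rangle\le\beta+o(1).$$
*The errors are uniform in $A$.*

**Proof.** Constants $c,C>0$ may depend on $\beta,z,\delta$. We write $\approx$ and $\gtrsim$ for equality and inequality up to an additive error $C\nu^{C'}b^{-1/200}$, where $C'$ is absolute. These errors are $o(1)$ when $C_0$ is large. Put
$$\eta=b^{-1/100},\qquad L=\lceil\eta^{-1/2}\rceil,\qquad\zeta=z+\mathrm i\eta .$$

A selection is described by diagonal $n\times n$ matrices $\Delta_F$ of integer multiplicities, with $\sum_F\operatorname{tr}\Delta_F=k$. Fix these matrices, and let $\Delta_F'=\min(\Delta_F,L)$ entrywise. Define
$$\hat A=[W_F\Delta_F^{1/2}]_F,\qquad H=\hat A\hat A^T=AA^T,\qquad G=(H-\zeta)^{-1},\qquad\Gamma_F=W_F^TGW_F,$$
and consider the normalized traces
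$$g_j=\tfrac1b\operatorname{tr}P_jG,\quad a_F=\tfrac1n\operatorname{tr}\Delta_F\Gamma_F,\quad a_F'=\tfrac1n\operatorname{tr}\Delta_F'\Gamma_F,\quad a_F''=\tfrac1n\operatorname{tr}\Delta'_F\Delta_F\Gamma_F.\tag{5}$$
Note that $g_F:=\frac1n\operatorname{tr}\Gamma_F$ is the average of $g_j$ over $j\in F$. A bar denotes expectation over the matrices $O_F$.

*Step 1: Concentration.* By the singular value decomposition, the matrix
$$\mathcal R=\begin{bmatrix}-\zeta I&\hat A\\\hat A^T&-I\end{bmatrix}^{-1}=\begin{bmatrix}G&G\hat A\\\hat A^TG&\hat A^TG\hat A-I\end{bmatrix}$$
has norm at most $C/\eta$. Each quantity in (5) is a constant plus $b^{-1}\operatorname{tr}(E\mathcal R)$, where $E$ is deterministic and $\|E\|\le L$.

Suppose that the tuple $(O_F)$ moves by a distance $d$ in the Hilbert–Schmidt metric. By the Cauchy–Schwarz inequality, $\hat A$ moves by at most $d\sqrt{\beta k}$ in trace norm. By the resolvent identity, $\mathcal R$ moves by at most $Cd\sqrt k\,\eta^{-2}$ in trace norm. Since $k\le\beta\nu b$, the quantities (5) are Lipschitz with constant $C\eta^{-3}\sqrt{\nu/b}$.

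A real $1$-Lipschitz function on a product of copies of $SO(n)$ deviates from its mean by more than $\tau$ with probability at most $2e^{-cn\tau^2}$ [23, Theorem 5.17]. Thus each quantity in (5) deviates by more than $\tau$ with probability at most
$$4\exp(-c\tau^2b^2\eta^6/\nu).$$
In particular, its mean absolute deviation is at most $b^{-1/4}$. For $\tau=b^{-1/4}$ the probability is at most $4\exp(-cb^{1.44}/\nu)$, while there are at most $2^{N+k}\le\exp(C\nu^2b)$ choices of $(\Delta_F)$. Hence the following event $\mathcal E$ has probability $1-o(1)$: for every selection, all quantities (5) are within $b^{-1/4}$ of their means.

*Step 2: Identities for the means.* Suppose that random $n\times n$ matrices $B_i,B_i'$ satisfy $\mathbb E\sum_iB_iKB_i'=0$ for every real antisymmetric $K$. Take $K=e_pe_q^T-e_qe_p^T$, read the $(p,q)$ entry, and sum over $p,q$. This gives
$$\mathbb E\sum_i\operatorname{tr}B_i\operatorname{tr}B_i'=\mathbb E\sum_i\operatorname{tr}(B_i^TB_i').\tag{6}$$

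Fix $F$ and $j\in F$. Drop the subscript $F$ from matrices, and put $M=W^TGP_jW$. The substitution $O\mapsto Oe^{tK}$ preserves Haar measure. At $t=0$, the derivatives of $W$ and $G$ are $WK$ and $-GW(K\Delta-\Delta K)W^TG$. Differentiating $\mathbb EM$ and $\mathbb E\Gamma\Delta'$ gives
$$\mathbb E\big[MK-KM-\Gamma K\Delta M+\Gamma\Delta KM\big]=0,$$
$$\mathbb E\big[\Gamma K(I-\Delta\Gamma)\Delta'-(I-\Gamma\Delta)K\Gamma\Delta'\big]=0.$$

We apply (6) to both equations. Since $\|\Delta^{1/2}\|_{\rm HS}\le\sqrt k$ and $\|\Delta^{1/2}W^TG\|\le C/\eta$, each of $I,M,\Gamma,\Delta M,\Delta\Gamma,\Gamma\Delta$ has Hilbert–Schmidt norm at most $C\sqrt{\nu b}/\eta$. The right side of (6) is thus at most $CL\nu b\eta^{-2}$ in absolute value.

Put $s_{F,j}=\frac1b\operatorname{tr}\Delta M$ and $f'_F=\frac1n\operatorname{tr}\Delta'$, and note that $\operatorname{tr}M=\beta bg_j$. Dividing the two identities by $nb$ and $n^2$, respectively, we get
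$$\mathbb E[g_Fs_{F,j}]\approx\beta\,\mathbb E[a_Fg_j],\qquad\mathbb E[g_F(f_F'-a_F'')]\approx\mathbb E[(1-a_F)a_F'].$$
All these variables are bounded by $CL\nu/\eta$. In each product, at least one factor has mean absolute deviation at most $b^{-1/4}$. The expectations therefore factor:
$$\bar g_F\bar s_{F,j}\approx\beta\bar a_F\bar g_j,\qquad\bar g_F(f'_F-\bar a_F'')\approx(1-\bar a_F)\bar a'_F.\tag{7}$$
Finally, $HG=I+\zeta G$ gives the exact identity
$$\sum_{F\ni j}\bar s_{F,j}=1+\zeta\bar g_j.\tag{8}$$

*Step 3: Passage to the real point $z$.* Fix an outcome in $\mathcal E$ and a selection with $H\succeq(z+\delta)I$. Then $G_0=(H-z)^{-1}$ is positive definite, and
$$\|G_0\|\le1/\delta,\qquad\|\hat A^TG_0\hat A\|\le C,\qquad\|G-G_0\|+\|\hat A^T(G-G_0)\hat A\|\le C\eta.$$
From now on, the symbols in (5) denote their values with $G_0$ in place of $G$. They are nonnegative reals. The numbers $g_j,a_F,a'_F$ are bounded by $C$ and lie within $C\eta$ of the means in (7). The number $a''_F$ is bounded by $CL$ and lies within $CL\eta$ of its mean.

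Each column of $\mathbf W$ has squared norm at most $\beta$, so $\operatorname{tr}H\le\beta^2D$. By Jensen's inequality,
$$\delta\le1/g_j\le\tfrac1b\operatorname{tr}P_jH-z\le C\nu.\tag{9}$$
Division by $g_j$, $g_F$ or $\bar g_F$ therefore costs only a factor $C\nu$ in the errors.

Define $y_F=\beta a_F/g_F$, so that $0\le y_F\le C\nu$. Dividing the first relation in (7) by $\bar g_F$ gives $\bar s_{F,j}\approx y_Fg_j$. Then (8) yields
$$Y_j-z\approx1/g_j.\tag{10}$$
Together with (9), this proves the first three assertions.

For the last assertion, the multiplicities are integers, so $\Delta'\Delta\succeq\Delta$ and $a_F''\ge a_F$. At most $k/L$ multiplicities exceed $L$, and each diagonal entry of $\hat A^TG_0\hat A$ is at most $C$. Hence $a_F'\approx a_F$. The second relation in (7) now gives
$$\frac{\operatorname{tr}\Delta_F}{n}\ge f_F'\gtrsim a_F+\frac{a_F(1-a_F)}{g_F}.$$
Multiplying by $\beta$ and using $\beta\ge1$, we obtain
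$$\frac{\operatorname{tr}\Delta_F}{rb}\gtrsim y_F+\Big(y_F-\frac{y_F^2}\beta\Big)g_F\ge y_F+(y_F-y_F^2)g_F.$$
Multiply by $r/|\Omega|$ and sum over $F$. The left side becomes $k/D=\beta$. The right side becomes the average of $Y_j+(Y_j-Q_j)g_j$ over $\Omega$. An application of (10) finishes the proof. □

### 3.4. Proof of Theorem 3.1

Consider the following finite collection of pairs $(z,\delta)$. The first is $(z_0,\varepsilon/4)$, where $z_0=(\sqrt\beta-1)^2+\varepsilon/4$. The others are $(-t,t)$, where $t$ runs through an $\varepsilon^3/8$-net of $[\varepsilon,1/\varepsilon]$. Choose $0<\varepsilon_1\le\varepsilon^2/8$ with
$$(1+\sqrt{z_0})^2>\beta+2\varepsilon_1.$$
Choose $h$ and $\gamma$ so that Proposition 3.6 holds with the parameters $z,\ \delta/2,\ \beta^2+1,\ \varepsilon_1$ for every pair. Given an instance from Theorem 3.3, form the set system of Section 3.2 and run Algorithm 1 with $b\ge\nu^{C_0}$. The output has polynomial size.

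If the value is $1$, then (Y) follows from Lemma 3.4, (2) and Remark 2.3.

Suppose that the value is at most $\gamma$. With probability $1-o(1)$, the conclusion of Proposition 3.7 holds for all the pairs. Combining it with Proposition 3.6, we find that whenever $\sigma_{\min}^2(A)\ge z+\delta$, there is $g>0$ with
$$\psi_z(g)\le\beta+2\varepsilon_1,\qquad g=\tfrac1D\operatorname{tr}(AA^T-z)^{-1}+o(1).\tag{11}$$

For $z=z_0$ this is impossible, because $\psi_{z_0}(g)\ge(1+\sqrt{z_0})^2$ for all $g>0$. Thus every selection has $\sigma^2_{\min}(A)<(\sqrt\beta-1)^2+\varepsilon/2$.

For $(z,\delta)=(-t,t)$, the hypothesis of (11) always holds. The function $\psi_{-t}$ has derivative less than $-\varepsilon$, and it equals $\beta$ at $g_\beta(t)$. Hence
$$g\ge g_\beta(t)-2\varepsilon_1/\varepsilon\ge g_\beta(t)-\varepsilon/4.$$
Both $g_\beta(t)$ and $\frac1D\operatorname{tr}(AA^T+t)^{-1}$ are $\varepsilon^{-2}$-Lipschitz for $t\ge\varepsilon$. The trace inequality in (N) thus holds on $[\varepsilon,1/\varepsilon]$ with error $\varepsilon/2+o(1)$. For $t>1/\varepsilon$ it is trivial, since $g_\beta(t)<\varepsilon$. The rounding in Remark 2.3 adds only $o(1)$ to these bounds. □

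## 4. Selection of pivot columns

### 4.1. Square and nearly square selections

For $\beta=1$, Corollary 3.2 excludes every constant ratio for $\sigma_{\min}$. The next theorem gives a polynomial bound.

**Theorem 4.1.** *For every $0<\varepsilon<1/2$, the following properties are hard to distinguish.*

(Y) *There is a selection $A$ of $D$ columns with $\sigma_{\min}(A)\ge1-\varepsilon$.*

(N) *For every $0\le m\le D$, every selection $A$ of size $D+m$ satisfies*
$$\max\{\sigma_{\min}(A),\ \Phi_{\rm har}(A)\}\le D^{\varepsilon}\,\frac{m+\sqrt D}{D}.$$

For both $\sigma_{\min}$ and $\Phi_{\rm har}$, Theorem 2.1 gives a ratio of order $(m+1)/D$. Thus, for $\sqrt D\le m\le D$, these ratios cannot be improved by any power of $D$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

We now return to segmentation. As in [1], data in a $d$-dimensional subspace is *generic* if it has more than $d$ points and any $d$ of them are independent. For orthogonal subspaces, the upper bound for $\sigma_{\min}$ in [1, Theorem 3.11] equals $1$.

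**Corollary 4.2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $0<\varepsilon<1/2$. Consider generic unit-norm data from two orthogonal subspaces of $\mathbb R^D$ of dimension $D/2$, for which some choice of $D$ pivot columns has $\sigma_{\min}\ge1-\varepsilon$. No polynomial-time algorithm finds pivots with $\sigma_{\min}\ge D^{-1/2+\varepsilon}$ for all such data.*

**Proof.** Take the direct sum of two copies of the matrix constructed below for Theorem 4.1, with $\varepsilon/2$ in place of $\varepsilon$. A basis takes half of its columns from each copy, so such an algorithm would distinguish (Y) from (N).

It remains to ensure genericity for yes-instances. List each set of $\mathscr F$ twice, so that there are more columns than dimensions. In Remark 2.3, choose each stereographic coordinate at random from $2^{2N}$ sufficiently close rational values. After clearing denominators, each maximal minor is a nonzero polynomial of degree at most $2D$ in these coordinates. By the Schwartz–Zippel lemma and a union bound, with probability $1-o(1)$ none of them vanishes. □

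The corollary applies to the largest-entry rule of [1, Section 5.1] and to any efficient replacement for it. It is a worst-case statement about conditioning, so it does not conflict with the simulations reported there.

**Remark 4.3.** For $m<\sqrt D$ we do not determine the best ratio. In particular, for $m=0$ the known algorithms lose a factor of order $D$ in $\sigma_{\min}$, while our hardness factor is $D^{1/2-\varepsilon}$.

There is an obstacle to improving the exponent. Goreinov, Tyrtyshnikov and Zamarashkin [4] conjectured that every real $n\times D$ matrix with orthonormal columns has a $D\times D$ submatrix with $\sigma_{\min}\ge n^{-1/2}$. This is known for $D=2$ [26] and is open in general [27].

Let $\lambda^*>0$ be the maximum of $\lambda_{\min}(\Sigma)$ over $\Sigma=\sum_ix_iw_iw_i^T$, where $x$ is a probability vector. This is a semidefinite program, and every basis has $\sigma_{\min}^2\le D\lambda^*$. For rational $x_i=n_i/n$, apply the conjecture to the matrix with rows $(n\Sigma)^{-1/2}w_i$, repeated $n_i$ times. It gives a basis with $\sigma^2_{\min}\ge\lambda_{\min}(\Sigma)$. The optimal $\sigma_{\min}$ would then lie between $\sqrt{\lambda^*}$ and $\sqrt{D\lambda^*}$. Thus a gap with an exponent larger than $1/2$ in Theorem 4.1 for $m=0$ would refute the conjecture, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

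### 4.2. Proof of Theorem 4.1

In this subsection $c$ and $C$ are absolute constants. We use two facts about matrices with independent standard Gaussian entries.

- If $1\le d\le t/2$, then with probability at least $1-Ce^{-cd^2}$, a $t\times t$ matrix has at least $d$ singular values not exceeding $Cd/\sqrt t$ [24].
- An $n\times t$ matrix with $n\ge t$ has $\sigma_{\min}\ge\sqrt n-\sqrt t-\tau$ with probability at least $1-e^{-\tau^2/2}$ [25].

**Lemma 4.4.** *Let $8s\le t<n$, and assume that $\theta=\sqrt n-\sqrt t\ge5$. Let $E\subset\mathbb R^n$ be a fixed $t$-dimensional subspace, and let $P$ be the projection onto a uniformly random $t$-dimensional subspace. With probability at least $1-Ce^{-cs^2}-e^{-s\theta^2/32}$, there is a subspace of $E$ of dimension at least $3s$ on which*
$$\|Py\|\le\frac{Cs}{\theta\sqrt t}\|y\|.$$

**Proof.** Realize the random subspace as the range of an $n\times t$ Gaussian matrix $Z$, so that $\|Py\|=\|(Z^TZ)^{-1/2}Z^Ty\|$. The restriction of $Z^T$ to $E$ is a square Gaussian matrix. By the first fact, except with probability $Ce^{-cs^2}$, we have $\|Z^Ty\|\le Cs\|y\|/\sqrt t$ on a $4s$-dimensional subspace of $E$.

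By the second fact, the set $\{\sigma_{\min}\ge3\theta/4\}$ has Gaussian measure at least $1/2$. A matrix with $s$ singular values below $\theta/2$ is at Hilbert–Schmidt distance at least $\theta\sqrt s/4$ from this set. By Gaussian concentration, $Z$ is such a matrix with probability at most $e^{-s\theta^2/32}$.

Outside these two events, require in addition that $Z^Ty$ be orthogonal to the right singular vectors of $Z$ whose singular values are below $\theta/2$. This imposes fewer than $s$ linear conditions and gives $\|Py\|\le2\|Z^Ty\|/\theta$. □

**Proof of Theorem 4.1.** As in [12], we reduce from exact cover by 3-sets. This is the NP-complete problem of deciding whether a family $\mathscr F$ of triples contains a partition of $\Omega$. Run Algorithm 1 with $\beta=1$, so that $n=3b$ and $J_F$ is an isometry. If there is a partition, then (Y) follows from (2) and Remark 2.3.

Assume that there is none. Fix $m\le D$ and the multiplicities of a selection $A$ of size $D+m$. We may assume that at least $D$ distinct columns are used, since otherwise both criteria vanish, also after rounding. Then at most $m$ columns are repeated. Put
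$$s=m+\lceil\nu\sqrt b\rceil,\qquad\kappa=C\nu^{3/2}s/b,$$
and suppose first that $s\le b/(32\nu)$. We claim that, except with probability $Ce^{-c\nu^2b}$, at least $s$ of the $D$ singular values of $A$ are at most $\kappa$.

Let $t_F$ be the number of distinct columns taken from $W_F$. Call $F$ *sparse* if $t_F<b/(4\nu)$, *full* if $t_F>n-b/(4\nu)$, and *mixed* otherwise.

*Case 1: No set is mixed.* Suppose that the full sets cover $\Omega$. They do not partition it, so their sizes add up to at least $|\Omega|+1$. They then contribute more than
$$(|\Omega|+1)b-b/4>D+m$$
columns, which is impossible. Hence some $j\in\Omega$ lies only in sparse sets. Fewer than $b/4$ distinct selected columns have a nonzero component in the $j$th summand. Thus $A^T$ has a kernel of dimension at least $3b/4\ge s$.

*Case 2: Some set $F$ is mixed.* Put $t=t_F$, and condition on all blocks other than $W_F$. They contribute at most $D+m-t$ columns, so there is a subspace $K$ of dimension $t-m$ orthogonal to all these columns. Choose a $t$-dimensional subspace $E\subset\mathbb R^n$ containing $J_F^TK$.

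The selected columns of $O_F$ span a uniformly random $t$-dimensional subspace. Let $P$ be its projection. We have
$$8s\le b/(4\nu)\le t,\qquad\theta=\sqrt n-\sqrt t\ge\sqrt b/(14\nu).$$
By Lemma 4.4 and $b\ge\nu^{10}$, except with probability $Ce^{-c\nu^2b}$ there is a subspace $E'\subset E$ of dimension $3s$ on which $\|Py\|\le\kappa\|y\|$.

Consider the vectors $x\in K$ that satisfy $J_F^Tx\in E'$ and are orthogonal to all repeated columns. They form a space of dimension at least
$$(t-m)-(t-3s)-m\ge s.$$
For each such $x$ we have $\|A^Tx\|=\|PJ_F^Tx\|\le\kappa\|x\|$. This proves the claim.

There are at most $2^{N+2D}\le2^{5\nu b}$ choices of multiplicities of total size at most $2D$. With probability $1-o(1)$, the claim therefore holds for all of them. It survives the rounding in Remark 2.3 with a larger constant. Since $b\le D\le\nu b$ and $s\le2\nu(m+\sqrt D)$, it gives
$$\sigma_{\min}(A)\le\kappa\le C\nu^4\frac{m+\sqrt D}D,\qquad\Phi_{\rm har}(A)\le\frac{D\kappa^2}s\le C\nu^6\frac{m+\sqrt D}D.$$

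If $s>b/(32\nu)$, the final bounds hold trivially with a large enough $C$, because the mean eigenvalue of $AA^T$ is at most $2$. Finally, take $b$ to be a power of $\nu$ so large that $C\nu^6\le b^\varepsilon\le D^\varepsilon$. □
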